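\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\defrag}{\textsf{DEFRAG}}
\newcommand{\shard}{\textsf{SHARD}}

\title{Sharp Guarantees for Feature Agglomeration via Balanced Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature agglomeration compresses sparse data by replacing each cluster of features with its sum. Jalan and Kar bounded the resulting change in the losses of any linear model by the $\ell_1$ norm of a vector of $K$ per-cluster errors. We show that the clusters can always be cut into equal halves so that this $\ell_1$ norm is replaced by $\sqrt2$ times the $\ell_2$ norm, for all linear models at once. The gain is up to a factor $\sqrt{K/2}$, it needs no assumption on the data, and the constant $\sqrt2$ is optimal. The theorem extends to any prescribed numbers and sizes of parts. We also determine exactly how many features are needed, in the worst case, to meet given per-cluster tolerances. A polynomial-time sequence of balanced cuts attains this number, and no linear dimensionality reduction can use even one feature fewer. In particular, $2K-1$ features are necessary and sufficient for the $\ell_2$ bound with constant one.
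\end{abstract}

\section{Introduction}
\label{sec:intro}
Extreme classification systems train very many linear models on data with millions of sparse features. \emph{Feature agglomeration} reduces this cost by clustering the features and keeping only the sum within each cluster. It preserves sparsity and is cheap to apply at prediction time.

Jalan and Kar \cite{JK} proposed the \defrag{} method for this task. Their main theorem concerns a partition $F_1,\dots,F_K$ of the features with clustering errors $\err_k$. It states that each linear model $w$ has a counterpart $\tilde w$ on the agglomerated points $\tilde x^i$ such that, for an $L$-Lipschitz loss $\ell$ and any set $S$ of training points,
\begin{equation}
\label{eq:jk}
\sqrt{\sum_{i\in S}\big(\ell(w^\top x^i;y^i)-\ell(\tilde w^\top\tilde x^i;y^i)\big)^2}\le L\sum_{k=1}^K a_k,
\qquad a_k:=\norm{w_{F_k}^\perp}\cdot\err_k .
\end{equation}
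Here $w_{F_k}^\perp$ lists the deviations of the weights in $F_k$ from their mean. This guarantee leaves three issues open.

\medskip
1) \textbf{Build-up}: the per-cluster errors add up linearly. The default in \cite{JK} is one cluster per eight features, so the sum can have hundreds of thousands of terms.

2) \textbf{Budget}: the bound does not say how much accuracy additional clusters will buy. Cutting a cluster need not reduce the clustering error appreciably.

3) \textbf{Balance}: \defrag{} keeps its clusters equal in size, and a better guarantee should remain available under this constraint.

\paragraph{Our Contributions.} We address these issues by refining the given partition (see Table~\ref{tab:summary}).

1) Our main result, Theorem~\ref{thm:main}, shows that all clusters can be halved so that $\norm a_1$ in \eqref{eq:jk} becomes $\sqrt2\norm a_2$. With $m$ parts of any prescribed sizes per cluster, the constant is $\sqrt m/(m-1)$, and low-rank structure within the clusters lowers the bound further.

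2) We give the \shard{} algorithm, which attains the bound $(\sum_k\gamma_k^2\norm{w_{F_k}^\perp}^2)^{1/2}$ for any tolerances $\gamma_k$, using at most $K-1+\lceil\sum_k\err_k^2/\gamma_k^2\rceil$ clusters (Theorem~\ref{thm:budget}). The case of no additional clusters is exactly \eqref{eq:jk}.

3) We show how to halve all clusters efficiently, losing a factor $O(\sqrt{\log d})$ in linear time or a constant factor in polynomial time (Theorem~\ref{thm:fast}).

4) We prove that the constant $\sqrt2$ and the cluster count of \shard{} are both optimal (Theorem~\ref{thm:lower}).

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Result & Clusters & Bound, divided by $L$ & Construction & Optimality\\
\midrule
Jalan and Kar \cite{JK} & $K$ & $\norm a_1$ & given partition & \\
Theorem~\ref{thm:main} & all halved & $\sqrt2\,\norm a_2$ & existence & exact constant\\
Theorem~\ref{thm:main} & all cut in $m$ & $\frac{\sqrt m}{m-1}\norm a_2$ & existence & within $\sqrt{m/(m-1)}$\\
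Theorem~\ref{thm:budget} & $2K-1$ & $\norm a_2$ & polynomial time & exact count\\
Theorem~\ref{thm:budget} & $K+s$ & $\sqrt{K/(s+1)}\,\norm a_2$ & polynomial time & exact constant\\
Theorem~\ref{thm:fast}(a) & all halved & $O(\sqrt{\log d})\norm a_2$ & random, $O(d)$ time & \\
Theorem~\ref{thm:fast}(b) & all halved & $O(1)\norm a_2$ & polynomial time & up to a constant\\
\bottomrule
\end{tabular}
\caption{Bounds on the left side of \eqref{eq:jk} for data with $d$ features. In each row, one partition serves all linear models. The ratio $\norm a_1/\norm a_2$ is at least $1$ and equals $\sqrt K$ when the clusters contribute equally.}
\label{tab:summary}
\end{table}

\section{Problem Formulation and Notation}
\label{sec:formulation}
We are given points $x^1,\dots,x^n\in\R^d$ with labels $y^1,\dots,y^n$, and a partition $\cF=\{F_1,\dots,F_K\}$ of $[d]$ produced by any method. Write $X=[x^1,\dots,x^n]\in\R^{d\times n}$ and $d_k=|F_k|$. A singleton cluster loses no information and can be set aside, so we assume $d_k\ge2$.

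\paragraph{Notation.} Unmarked norms are Euclidean for vectors and spectral for matrices. We write $\one_J$ for the indicator vector of a set $J$. For $w\in\R^d$, the restriction $w_{F_k}$ is the sum of a constant vector $w_{F_k}^\parallel$ and a vector $w_{F_k}^\perp$ whose entries sum to zero. Let $X_k\in\R^{d_k\times n}$ hold the rows of $X$ indexed by $F_k$, and let $\Delta_k$ be $X_k$ with its mean row subtracted from every row. In terms of the decreasing singular values $\sigma_i$, put
\[
\err_k=\norm{\Delta_k}_F,\qquad \err_{k,j}^2=\sum_{i>j}\sigma_i(\Delta_k)^2 .
\]
Thus $\err_{k,0}=\err_k$ is the error of fitting the cluster by a point, and $\err_{k,j}$ is the error of fitting it by a $j$-dimensional affine subspace. The compression of a symmetric operator $M$ to a subspace $W$ is denoted $M|_W$.

\paragraph{Refinements.} A partition $\cG$ \emph{refines} $\cF$ if each of its clusters lies inside some $F_k$. A \emph{half} of a set $C$ with $|C|\ge2$ is a subset of size $\lfloor|C|/2\rfloor$ or $\lceil|C|/2\rceil$. A \emph{halving} of $\cF$ cuts every $F_k$ into a half and its complement. Let $U_\cG\subseteq\R^d$ be the space of vectors that are constant on each cluster of $\cG$, and let $V_\cG=U_\cG^\perp$. The agglomerated point $\tilde x$ has coordinates $\one_C^\top x$ for $C\in\cG$. Linear models on $\tilde x$ are therefore exactly the maps $x\mapsto u^\top x$ with $u\in U_\cG$.

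\paragraph{Faithfulness.} Given tolerances $\gamma=(\gamma_1,\dots,\gamma_K)$, we call a subspace $U\subseteq\R^d$ \emph{$\gamma$-faithful} if
\begin{equation}
\label{eq:faithful}
\min_{u\in U}\norm{X^\top(w-u)}^2\le\sum_{k=1}^K\gamma_k^2\norm{w_{F_k}^\perp}^2\qquad\text{for all }w\in\R^d .
\end{equation}
We call $\cG$ $\gamma$-faithful if $U_\cG$ is. In that case, take $\tilde w$ from the minimizer in \eqref{eq:faithful}. By the Lipschitz property, the left side of \eqref{eq:jk} is at most $L(\sum_k\gamma_k^2\norm{w_{F_k}^\perp}^2)^{1/2}$ for all $L$-Lipschitz losses and all $S\subseteq[n]$. Any linear reduction to $K'$ features, such as PCA, hashing or feature selection, corresponds to a subspace $U$ of dimension at most $K'$.

\section{Related Works}
\label{sec:related}
\paragraph{Feature Agglomeration.} Clustered features have been analyzed in sparse regression \cite{BRGZ} and in the approximation of structured signals \cite{ReNA}. For preserving all linear models on arbitrary data in terms of per-cluster errors, \eqref{eq:jk} is the strongest earlier result that we know of. The reduction to the matrices $\Delta_k$ and the vectors $w_{F_k}^\perp$ comes from \cite{JK}.

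\paragraph{Sketching.} Gaussian sketches have spectral error bounds in terms of singular value tails \cite{HMT}, but produce dense features. CountSketch \cite{CW} preserves sparsity, but uses random signs and mixes features from different clusters. Localized sketches \cite{SDR} respect a block structure, with a dense matrix inside each block. We use only unweighted sums over disjoint sets.

\paragraph{Column Selection.} Spectral-norm reconstruction from selected columns is studied in \cite{BDM,CXX}. Cai, Xu and Xu \cite{CXX} use interlacing polynomials and relate the residual to restricted invertibility of an inverse matrix, a viewpoint that we adopt. These results select single features and do not control how many come from each cluster. Bhaskara et al.\ \cite{BMPVW} study the computational complexity of selection under such constraints. Chen and Liu \cite{CL} prove restricted invertibility with prescribed group cardinalities. Their theorem concerns the conditioning of vectors selected from a Parseval frame, under rank and trace conditions, whereas we bound the residual of an arbitrary matrix.

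\paragraph{Barriers and Interlacing.} The potential behind \shard{} and the univariate shift in Lemma~\ref{lem:shift} are those of restricted invertibility \cite{SS,MSS3}. What Theorem~\ref{thm:budget} adds is that balanced cuts suffice and that the resulting count is exact. Theorem~\ref{thm:main} uses the multivariate barrier method \cite{MSS2} and interlacing for permutations \cite{MSS4}, both due to Marcus, Spielman and Srivastava. Our averaging step is a form of their quadrature theorem, proved through exterior powers as in Hall, Puder and Sawin \cite{HPS}. The closest precursor of our barrier estimate (Lemma~\ref{lem:barrier}) is due to Leake and Ravichandran \cite{LR}. They take $m-1$ derivatives in a variable of degree at most $m$, and the ratio $(m-1)^2/m$ already appears there. We need an estimate for arbitrary degree. Finally, Kadison--Singer partitions can now be computed in polynomial time \cite{EJ,JSS}. We use the preprint \cite{JSS} for Theorem~\ref{thm:fast}(b) only.

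\section{Balanced Refinement of Feature Clusters}
\label{sec:method}
Cutting a cluster $F_k$ along a half $J$ gives the model one new direction in prediction space, namely $\Delta_k^\top\one_J\in\R^n$. This direction may explain very little of $F_k$ itself. However, \eqref{eq:jk} is nearly tight only if the errors of the clusters point in a common direction. In that case the direction exposed by one cluster can cancel errors made in the others. Our methods choose the cuts so that this cancellation is available to every model.

They all work with the matrix
\[
B=\big[\Delta_1^\top/\gamma_1,\ \dots,\ \Delta_K^\top/\gamma_K\big]\in\R^{n\times d},
\]
whose columns are indexed by the features. We allow $\gamma_k=0$ here only if $\Delta_k=0$, and the corresponding block is then zero.

\begin{algorithm}[t]
\caption{\shard}
\label{alg:shard}
\begin{algorithmic}[1]
\REQUIRE Feature matrix $X$, partition $\cF$, tolerances $\gamma$
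\ENSURE A $\gamma$-faithful refinement of $\cF$
\STATE $\cG\leftarrow\cF$, \ $N\leftarrow B^\top B$, \ $T\leftarrow\tr N$
\FOR{$t=1,\dots,\lceil T\rceil-1$, as long as $N\ne0$}
\STATE If $N$ has rank at least $2$, set $N\leftarrow N(I-N/T)^{-1}$ \hfill\COMMENT{Shift}
\STATE Find $C\in\cG$ and a half $J$ of $C$ such that $v=\one_J$ satisfies\\
\qquad $v^\top Nv>0$ \ and \ $v^\top N^2v/v^\top Nv\ge\tr(N^2)/\tr N$ \hfill\COMMENT{Search}
\STATE Replace $C$ in $\cG$ by $J$ and $C\setminus J$
\STATE $N\leftarrow N-Nvv^\top N/(v^\top Nv)$ \hfill\COMMENT{Deflate}
\ENDFOR
\STATE \textbf{return} $\cG$
\end{algorithmic}
\end{algorithm}

\paragraph{\shard: Splitting by HAlves with Residual Deflation.} Algorithm~\ref{alg:shard} extends a cluster hierarchy by one balanced cut at a time. The matrix $N$ is a transform of the current residual that magnifies its largest directions. Each round makes a cut that removes enough of the trace of $N$. Some clusters may be cut repeatedly and others never. Scaling all tolerances by a common factor changes only the number of rounds, so one run serves all budgets.

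\paragraph{Halving Every Cluster.} When cluster sizes must stay equal, the simplest rule draws an independent uniform half of each cluster. A deterministic alternative lists a few candidate halves per cluster and rounds a fractional choice among them (Appendix~\ref{app:fast}).

\paragraph{Time Complexity.} Random halving takes $O(d)$ time and does not read the data. With $d_0=\max_kd_k$, \shard{} takes $O(nd^2)$ arithmetic operations to start and $O(d^3+d\,d_0^3)$ per round (Appendix~\ref{app:method}), for at most $d-K$ rounds. Only random halving is therefore suited, as stated, to millions of features.

\section{Performance Guarantees}
\label{sec:analysis}
All our upper bounds pass through the following criterion. The proofs for this section are in Appendix~\ref{app:proofs}.

\begin{lemma}
\label{lem:dual}
Let $\cG$ refine $\cF$, and let $\Pi$ be the orthogonal projection onto $BU_\cG$. If $\norm{(I-\Pi)B}\le1$, or equivalently if $\norm{B^\top\xi}\le\norm\xi$ for all $\xi\perp BU_\cG$, then $\cG$ is $\gamma$-faithful.
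\end{lemma}

Our main theorem meets this criterion with the sizes of all new clusters fixed in advance.

\begin{theorem}
\label{thm:main}
Let $X$ and $\cF$ be arbitrary. For each $k$, prescribe $m_k\ge2$ positive integers with sum $d_k$, and put
\[
\rho_k=\frac{m_k-1}{\sqrt{m_k}},\qquad
\gamma_k=\min_{j\in\mathbb Z,\ 0\le j<\rho_k^2}\ \frac{\err_{k,j}}{\rho_k-\sqrt j}\ \le\ \frac{\sqrt{m_k}}{m_k-1}\,\err_k .
\]
Then some refinement that cuts each $F_k$ into parts of the prescribed sizes is $\gamma$-faithful.

In particular, there is a halving of $\cF$ under which every $w\in\R^d$ has a counterpart $\tilde w\in\R^{2K}$ satisfying, for all $L$-Lipschitz losses $\ell$ and all $S\subseteq[n]$,
\[
\sqrt{\sum_{i\in S}\big(\ell(w^\top x^i;y^i)-\ell(\tilde w^\top\tilde x^i;y^i)\big)^2}\le L\sqrt{2\sum_{k=1}^K\norm{w_{F_k}^\perp}^2\,\err_k^2}.
\]
\end{theorem}

If the method may decide which clusters to cut, we obtain the whole trade-off between size and accuracy.

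\begin{theorem}
\label{thm:budget}
Let $T=\sum_{k:\,\err_k>0}\err_k^2/\gamma_k^2$ be positive and finite. Then \shard{} returns a $\gamma$-faithful refinement with at most $K-1+\lceil T\rceil$ clusters.
\end{theorem}

The proof of Theorem~\ref{thm:main} is not algorithmic. At some cost in the constant, a good halving can be found efficiently.

\begin{theorem}
\label{thm:fast}
(a) For $\beta\in(0,1)$, a uniformly random halving is $\gamma$-faithful with probability at least $1-\beta$, where $\gamma_k^2=12\lceil8\ln(d/\beta)\rceil\,\err_k^2$.

(b) For rational $X$, a halving that is $\gamma$-faithful with $\gamma_k=216\,\err_k$ can be computed in deterministic polynomial time.
\end{theorem}

We record some consequences.

\paragraph{The Earlier Bound as an Endpoint.} Given positive $\pi_k$ with sum $1$ and an integer $s\ge0$, take $\gamma_k^2=\err_k^2/((s+1)\pi_k)$. Theorem~\ref{thm:budget} makes at most $s$ cuts and bounds the squared distortion by $\frac1{s+1}\sum_ka_k^2/\pi_k$. For $s=0$ the partition is $\cF$ for every $\pi$, and the infimum over $\pi$ is $(\sum_ka_k)^2$. This is \eqref{eq:jk}. Since $U_\cF\subseteq U_\cG$, all our refinements retain \eqref{eq:jk} as well. Uniform $\pi$ gives the corresponding rows of Table~\ref{tab:summary}. For instance, one percent more clusters already give the bound $10\norm a_2$, however large $K$ is.

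\paragraph{Keeping the Number of Features.} Theorem~\ref{thm:main} also applies to the trivial partition $\{[d]\}$. Take $m_1=K\ge4$ and $j=\lfloor K/4\rfloor$, so that $\rho_1-\sqrt j\ge\sqrt K/4$. Let $\mathrm{OPT}_r$ be the optimal $r$-means cost of the rows of $X$. Any $j+1$ centroids lie in a $j$-dimensional affine subspace, so $\err_{1,j}^2\le\mathrm{OPT}_{j+1}$. Hence, for any $K$ cluster sizes, some partition with these sizes has distortion at most
\[
4\norm w\,\err_{1,j}/\sqrt K\ \le\ 4\norm w\sqrt{\mathrm{OPT}_{j+1}/K}.
\]
In comparison, the maximum of $\norm a_1$ over unit vectors $w$ is at least $\sqrt{\mathrm{OPT}_K}$ for every $K$-partition.

\paragraph{Label Clustering.} Faithfulness makes sense for any matrix with $d$ rows. Replace $X$ by $XY^\top$, where $Y$ is the label matrix, and let $w$ be a difference of two centroids. This gives the same passage from $\ell_1$ to $\ell_2$ in the guarantee for \defrag\textsf{-XY} in the appendix of \cite{JK}.

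\section{Optimality Results}
\label{sec:lower}
The following lower bounds are proved in Appendix~\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
(a) Fix positive numbers $\err_k$ and $\gamma_k$ with $T=\sum_k\err_k^2/\gamma_k^2>1$, and integers $d_k\ge1+\err_k^2/\gamma_k^2$. There is a dataset with these cluster sizes and errors on which every $\gamma$-faithful subspace has dimension at least $K-1+\lceil T\rceil$.

(b) For every $c<\sqrt2$ there are $X$ and $\cF$ such that no halving is $\gamma$-faithful with $\gamma_k=c\cdot\err_k$.
\end{theorem}

\paragraph{Dense Reductions Do Not Help.} Part (a) applies to all linear reductions, and it matches Theorem~\ref{thm:budget} exactly. In the worst case, sums over balanced cuts need no more features than arbitrary data-dependent projections.

\paragraph{Additional Features Are Necessary.} By part (a), a bound $c\norm a_2$ with $K+s$ features requires $c^2\ge K/(s+1)$. For $s=0$ this is the constant that \eqref{eq:jk} gives through Cauchy--Schwarz, so refinement cannot be avoided. For $mK$ features and $K\to\infty$ it gives $c^2\ge1/(m-1)$, against $m/(m-1)^2$ in Theorem~\ref{thm:main}. Part (b) closes this gap for $m=2$. We leave open the exact constant for $m\ge3$, and whether $\sqrt2$ can be attained in polynomial time.

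\begin{thebibliography}{99}\small
\bibitem{BMPVW} A. Bhaskara, S. Mahabadi, M. R. Pittu, A. Vakilian and D. P. Woodruff. Guessing efficiently for constrained subspace approximation. arXiv:2504.20883, 2025.
\bibitem{BDM} C. Boutsidis, P. Drineas and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. \emph{SIAM J. Comput.}, 2014.
\bibitem{BRGZ} P. B\"uhlmann, P. R\"utimann, S. van de Geer and C.-H. Zhang. Correlated variables in regression: clustering and sparse estimation. \emph{J. Statist. Plann. Inference}, 2013.
\bibitem{CXX} J.-F. Cai, Z. Xu and Z. Xu. Interlacing polynomial method for the column subset selection problem. \emph{Int. Math. Res. Not.}, 2024.
\bibitem{CL} X. Chen and B. Liu. Explicit bounds for restricted invertibility with prescribed group cardinalities. arXiv:2610.15583, 2026.
\bibitem{CW} K. L. Clarkson and D. P. Woodruff. Low rank approximation and regression in input sparsity time. \emph{STOC}, 2013.
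\bibitem{EJ} E. Ezeunala and H. Jiang. Kadison--Singer in deterministic polynomial time. arXiv:2609.17266, 2026.
\bibitem{FH} W. Fulton and J. Harris. \emph{Representation Theory: A First Course}. Springer, 1991.
\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.
\bibitem{HPS} C. Hall, D. Puder and W. F. Sawin. Ramanujan coverings of graphs. \emph{Adv. Math.}, 2018.
\bibitem{Horn} A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. \emph{Amer. J. Math.}, 1954.
\bibitem{ReNA} A. Hoyos-Idrobo, G. Varoquaux, J. Kahn and B. Thirion. Recursive nearest agglomeration (ReNA): fast clustering for approximation of structured signals. arXiv:1609.04608, 2016.
\bibitem{JSS} A. Jadbabaie, A. Saberi and S. Sra. Kadison--Singer partitions and Bilu--Linial graph signings in polynomial time. arXiv:2609.23855, 2026.
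\bibitem{JK} A. Jalan and P. Kar. Accelerating extreme classification via adaptive feature agglomeration. \emph{IJCAI}, 2019. arXiv:1905.11769.
\bibitem{LR} J. Leake and M. Ravichandran. Mixed determinants and the Kadison--Singer problem. arXiv:1609.04195, 2016.
\bibitem{LSV} L. Lov\'asz, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.}, 1986.
\bibitem{MSS2} A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 2015.
\bibitem{MSS3} A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families III: sharper restricted invertibility estimates. \emph{Israel J. Math.}, 2022.
\bibitem{MSS4} A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. arXiv:1505.08010, 2015.
\bibitem{SS} D. A. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. \emph{Israel J. Math.}, 2012.
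\bibitem{SDR} R. S. Srinivasa, M. A. Davenport and J. Romberg. Localized sketching for matrix multiplication and ridge regression. arXiv:2003.09097, 2020.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\end{thebibliography}

\appendix

\section{Algorithmic Details from \S\ref{sec:method}}
\label{app:method}

\subsection{A Short List of Halves}
\begin{lemma}
\label{lem:halves}
Let $|C|\ge2$, let $c$ be $|C|$ rounded up to an even number, and put $\kappa_C=c/(4(c-1))$. If $J$ is a uniform half of $C$ and the entries of $x\in\R^C$ sum to zero, then
\[
\E(\one_J^\top x)^2=\kappa_C\norm x^2,\qquad \E(\one_J^\top x)^4\le12\big(\E(\one_J^\top x)^2\big)^2 .
\]
The first identity also holds for $J$ uniform on an explicit list of at most $c^2$ halves that does not depend on $x$.
\end{lemma}
\begin{proof}
If $|C|$ is odd, add a dummy element on which $x$ is zero. Draw a uniform perfect matching, choose one endpoint of each pair by an independent sign, and discard the dummy. This gives a uniform half $J$. Since the entries of $x$ sum to zero,
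\[
\one_J^\top x=\tfrac12\sum_{\text{pairs }(i,j)}\varepsilon_{ij}(x_i-x_j).
\]
Each pair occurs with probability $1/(c-1)$, and $\sum_{i<j}(x_i-x_j)^2=c\norm x^2$. This gives the second moment. Given the matching, the sum has variance at most $\norm x^2/2$, so its fourth moment is at most $3\norm x^4/4\le12\kappa_C^2\norm x^4$.

The second moment used only the pair probabilities and the relations $\E\varepsilon_e\varepsilon_{e'}=0$ for $e\ne e'$. For the list, take the $c-1$ matchings of a round-robin tournament. Take the signs from the first $c/2$ entries of each row of a Sylvester Hadamard matrix whose order lies in $[c/2,c)$.
\end{proof}

\subsection{The Search Step of \shard}
\label{app:search}
Suppose $M\succeq0$ vanishes on $U_\cG$. Then $M$ is a sum of matrices $xx^\top$ with $x\in V_\cG$. Averaging over the lists of Lemma~\ref{lem:halves} gives
\[
\sum_{C\in\cG,\ |C|\ge2}\kappa_C^{-1}\,\E_{J\subset C}\big[\one_J^\top M\one_J\big]=\tr M .
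\]
Let $N\succeq0$ be nonzero and vanish on $U_\cG$. Apply the identity to $N$ and to $N^2$, and note that $v^\top Nv=0$ implies $v^\top N^2v=0$. It follows that some listed half passes the test in line 4. Once $N^2$ is known, scanning the lists costs $O(\sum_C|C|^4)=O(d\,d_0^3)$ operations.

\section{Proofs from \S\ref{sec:analysis}}
\label{app:proofs}
We prove the criterion first and then the three theorems in order.

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
The two hypotheses are equivalent by transposition. Given $w$, define $v$ by $v_{F_k}=\gamma_kw_{F_k}^\perp$. There is $u'\in U_\cG$ with $\norm{B(v-u')}\le\norm v$. Put
\[
u_{F_k}=w_{F_k}^\parallel+(u'_{F_k})^\perp/\gamma_k,
\]
omitting the second term if $\Delta_k=0$. Since $\cG$ refines $\cF$, we have $u\in U_\cG$. Every $h\in\R^{d_k}$ satisfies $X_k^\top h^\perp=\Delta_k^\top h$. Hence $X^\top(w-u)=B(v-u')$, and $\norm v^2$ is the right side of \eqref{eq:faithful}.
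\end{proof}

\subsection{Barrier Estimates}
For $\phi>0$, call a univariate polynomial \emph{$\phi$-tame} if it has the form $c\prod_l(1+\alpha_lx)$ with $c>0$, all $\alpha_l>0$ and $\sum_l\alpha_l\le\phi$. Positive constants are included. The next lemma is the shift estimate of \cite{SS,MSS3}, which we prove for completeness.

\begin{lemma}
\label{lem:shift}
(i) Let $\alpha_1,\dots,\alpha_D>0$ with $D\ge2$ and $\sum_l\alpha_l\le\phi$, and put $\nu_l=\alpha_l/(1-\alpha_l/\phi)$. Then $\sum_l\nu_l-\sum_l\nu_l^2/\sum_l\nu_l\le\phi$.

(ii) If $f$ is $\phi$-tame and $0\le i\le\deg f$, then $f^{(i)}(x-i/\phi)$ is $\phi$-tame.
\end{lemma}
\begin{proof}
(i) Each $\alpha_l<\phi$, so $\nu_l>0$. The ratio $\alpha_l/\nu_l=1/(1+\nu_l/\phi)$ decreases in $\nu_l$. Chebyshev's sum inequality with weights $\nu_l$ gives $(\sum\nu_l)(\sum\nu_l\alpha_l)\le(\sum\nu_l^2)(\sum\alpha_l)\le\phi\sum\nu_l^2$. Therefore
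\[
\sum\nu_l-\sum\alpha_l=\frac1\phi\sum\nu_l\alpha_l\le\frac{\sum\nu_l^2}{\sum\nu_l}.
\]

(ii) By induction it suffices to treat $i=1$, and the case $\deg f=1$ is trivial. Otherwise $f(x-1/\phi)=c'\prod_l(1+\nu_lx)$ with $c'>0$. Its derivative is positive at $0$ and, by Rolle's theorem, has only negative real roots. The logarithmic derivative of that derivative at $0$ is $\sum\nu_l-\sum\nu_l^2/\sum\nu_l\le\phi$.
\end{proof}

A real polynomial in $z_1,\dots,z_K$ is \emph{real stable} if it is nonzero whenever all $z_k$ have positive imaginary part. Taking a partial derivative, or fixing a variable at a real value, gives a real stable polynomial or zero (see \cite[Proposition 2.8]{LR}). Call $p$ \emph{admissible} if it is real stable and positive on $[0,\infty)^K$. Write $\Phi_i^p=\partial_ip/p$.

\begin{lemma}
\label{lem:rep}
Let $p$ be admissible, let $z\in[0,\infty)^K$, and put $f(x)=p(z+xe_k)$. Then $f(x)=p(z)\prod_l(1+\alpha_lx)$ with all $\alpha_l>0$. For each $i$ there are $b_0,b_l\ge0$ such that
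\begin{equation}
\label{eq:rep}
\Phi_i^p(z+xe_k)=b_0+\sum_l\frac{b_l}{1+\alpha_lx}.
\end{equation}
In particular, $\Phi_i^p$ is nonnegative and coordinatewise nonincreasing on $[0,\infty)^K$. Moreover $\deg f=\deg_{z_k}p$.
\end{lemma}
\begin{proof}
The polynomial $f$ is real-rooted and positive on $[0,\infty)$. This gives the factorization and the case $i=k$ of \eqref{eq:rep}. As $k$ and $z$ are arbitrary, all $\Phi_i^p$ are nonnegative on the orthant.

Let $i\ne k$ and $\operatorname{Im}x>0$. The polynomial $u\mapsto p(z+xe_k+ue_i)$ is nonzero at $u=0$, and each of its roots $\zeta$ has $\operatorname{Im}\zeta\le0$. So its logarithmic derivative at $0$, which is $\sum_\zeta(-1/\zeta)$, has nonpositive imaginary part. The left side of \eqref{eq:rep} is thus a real rational function that maps the upper half-plane into the closed lower half-plane. Such a function has only simple real poles, with positive residues, and its polynomial part is $b_0-b'x$ with $b'\ge0$. The poles are roots of $f$. Nonnegativity as $x\to+\infty$ forces $b'=0$ and $b_0\ge0$. This proves \eqref{eq:rep}.

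Finally, $0\le\partial_i\log p\le\Phi_i^p(0)$ on the orthant, so for $x\ge0$,
\[
p(xe_k)\le p(z+xe_k)\le p(xe_k)\exp\Big(\sum_iz_i\Phi_i^p(0)\Big).
\]
Hence $\deg f$ does not depend on $z$, and it equals $\deg_{z_k}p$ for generic $z$.
\end{proof}

The next lemma handles all $r$ derivatives in one variable together. Applying its case $r=1$ repeatedly would lose a factor close to $2$ for large $r$.

\begin{lemma}
\label{lem:barrier}
Let $p$ be admissible, with $\deg_{z_k}p\ge r\ge1$ and $\Phi_k^p(0)\le\phi$. Put
\[
\delta=\frac{r^2}{(r+1)\phi},\qquad q(z)=(\partial_k^rp)(z-\delta e_k).
\]
Then $q$ is admissible, and $\Phi_i^q(0)\le\Phi_i^p(0)$ for all $i\ne k$.
\end{lemma}
\begin{proof}
Let $z\in[0,\infty)^K$. By Lemma~\ref{lem:rep}, $f(x)=p(z+xe_k)$ is $\phi$-tame and has degree at least $r$. Since $\delta<r/\phi$, Lemma~\ref{lem:shift}(ii) gives $q(z)=f^{(r)}(-\delta)>0$. Differentiation and real translation preserve stability, so $q$ is admissible.

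Now take $z=0$ and $i\ne k$, and put $f_l=f/(1+\alpha_lx)$. By \eqref{eq:rep}, $\partial_ip(xe_k)=b_0f+\sum_lb_lf_l$. Hence
\[
\Phi_i^p(0)=b_0+\sum_lb_l,\qquad \Phi_i^q(0)=b_0+\sum_lb_l\frac{f_l^{(r)}(-\delta)}{f^{(r)}(-\delta)} .
\]
It suffices to show that each ratio is at most $1$. The Leibniz rule gives
\begin{equation}
\label{eq:leibniz}
f^{(r)}(-\delta)-f_l^{(r)}(-\delta)=\alpha_l\Big(rf_l^{(r-1)}(-\delta)-\delta f_l^{(r)}(-\delta)\Big).
\end{equation}
The polynomial $f_l$ is $\phi$-tame of degree at least $r-1$, so $h(x)=f_l^{(r-1)}(x-(r-1)/\phi)$ is $\phi$-tame. Put $\tau=1/((r+1)\phi)$, so that $\delta=(r-1)/\phi+\tau$. The product form of $h$ gives $h(-\tau)>0$ and
\[
\frac{f_l^{(r)}(-\delta)}{f_l^{(r-1)}(-\delta)}=\frac{h'(-\tau)}{h(-\tau)}\le\frac{\phi}{1-\phi\tau}=\frac r\delta .
\]
Thus \eqref{eq:leibniz} is nonnegative.
\end{proof}

\subsection{Averaging over Refinements}
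Write $V=V_\cF=\bigoplus_kV_k$, where $V_k$ consists of the vectors supported on $F_k$ whose entries sum to zero. Let $E_k$ be the orthogonal projection onto $V_k$. Put $D_k=d_k-1$ and $r_k=m_k-1\le D_k$. A refinement $\cG$ with the prescribed sizes determines subspaces $W_k=V_k\cap U_\cG$ of dimension $r_k$, and $V_\cG$ is the orthogonal complement of $\bigoplus_kW_k$ in $V$.

\begin{lemma}
\label{lem:average}
Let $H$ be a symmetric operator on $V$, and put $M(z)=H+\sum_kz_kE_k$. Let $\cG$ be obtained from a fixed refinement by permuting each $F_k$ uniformly and independently. Then
\[
\E\det\big(M(z)|_{V_\cG}\big)=\Bigg(\prod_k\frac{\partial_k^{r_k}}{r_k!\binom{D_k}{r_k}}\Bigg)\det M(z).
\]
\end{lemma}
\begin{proof}
We average over one cluster at a time. Fix $k$ and write $r=r_k$, $D=D_k$. It suffices to show, for a symmetric operator $M$ on a fixed space containing $V_k$, that
\[
\E\det\big(M|_{W_k^\perp}\big)=\binom Dr^{-1}[x^r]\det(M+xE_k),
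\]
where $[x^r]$ extracts a coefficient. By continuity we may assume that $M$ is invertible. Put $M'=M^{-1}|_{V_k}$, and let $\omega\in\bigwedge^rV_k$ be the wedge product of an orthonormal basis of $W_k$. Jacobi's identity for complementary minors gives
\[
\det(M|_{W_k^\perp})=\det M\cdot\det(M'|_{W_k})=\det M\cdot\big\langle\omega,(\textstyle\bigwedge^rM')\,\omega\big\rangle .
\]
The symmetric operator $\E\,\omega\omega^\top$ has trace $1$ and commutes with all permutations of $F_k$. Exterior powers of the standard representation $V_k$ of the symmetric group are irreducible \cite[Proposition 3.12]{FH}. So this operator has a single eigenspace and equals $I/\binom Dr$. Finally, $\det M\cdot\tr\bigwedge^rM'$ is the coefficient of $x^r$ in $\det M\cdot\det(I+xM')=\det(M+xE_k)$.
\end{proof}

We use the following case of \cite[Theorems 3.3 and 3.4, Lemma 3.5]{MSS4}, applied to negated matrices.

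\begin{fact}
\label{fact:mss}
Let $A_0,\dots,A_K$ be real symmetric $d\times d$ matrices. Let $P_1,\dots,P_K$ be independent permutation matrices, where $P_k$ permutes $F_k$ uniformly and fixes all other coordinates. Put $M=A_0+\sum_kP_kA_kP_k^\top$. Then $\E\det(M-xI)$ is real-rooted, and with positive probability $\lambda_{\min}(M)$ is at least its smallest root.
\end{fact}

\subsection{Proof of Theorem~\ref{thm:main}}
There are finitely many refinements, so it suffices to prove the claim for arbitrary tolerances $\gamma_k$ strictly larger than the stated ones. Form $B$ with these tolerances, and let $j_k$ attain the minimum in the statement.

\paragraph{Step 1: The Polynomial.} Since $B$ vanishes on $U_\cF$, the space $V$ is invariant under $B^\top B$. For $\eta>0$, let $G=(B^\top B+\eta I)|_V$. Let $g_{k,1}\ge g_{k,2}\ge\cdots$ be the eigenvalues of $G|_{V_k}$, so that $g_{k,i}=\sigma_i(\Delta_k)^2/\gamma_k^2+\eta$. Fix $\eta$ small enough that
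\[
\sum_{i>j_k}g_{k,i}\le\big(\rho_k-\sqrt{j_k}\big)^2\qquad\text{for all }k.
\]
Put $H=G^{-1}$ and $p(z)=\det(H+\sum_kz_kE_k)$, a determinant on $V$. The matrix inside is positive definite on the orthant, and its imaginary part is positive definite when all $\operatorname{Im}z_k>0$. So $p$ is admissible. It has degree $D_k$ in $z_k$ and contains the monomial $\prod_kz_k^{D_k}$.

\paragraph{Step 2: Moving the Barrier.} Define $z^\circ_k=\sqrt{j_k}/(\rho_k-\sqrt{j_k})\ge0$. By the monotonicity in Lemma~\ref{lem:rep},
\[
\Phi_k^p(z^\circ)\le\Phi_k^p(z_k^\circ e_k)=\sum_i\frac{g_{k,i}}{1+z_k^\circ g_{k,i}}
\le\sqrt{j_k}\big(\rho_k-\sqrt{j_k}\big)+\big(\rho_k-\sqrt{j_k}\big)^2=\rho_k\big(\rho_k-\sqrt{j_k}\big)=:\phi_k .
\]
Here each of the first $j_k$ terms, if there are any, was bounded by $1/z_k^\circ$.

Starting from $p(z^\circ+\cdot)$, apply Lemma~\ref{lem:barrier} for $k=1,\dots,K$ in turn, with $r=r_k$ and $\phi=\phi_k$. Each application preserves admissibility and the barrier bounds for the later variables. It also preserves their degrees, since it only lowers the exponent of $z_k$ in the top monomial. The shift in coordinate $k$ is
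\[
\frac{r_k^2}{(r_k+1)\phi_k}=\frac{\rho_k^2}{\phi_k}=1+z_k^\circ .
\]
Writing $p_*=(\prod_k\partial_k^{r_k})p$, we conclude that $p_*(z_1-1,\dots,z_K-1)$ is admissible. In particular,
\begin{equation}
\label{eq:positive}
p_*(-x,\dots,-x)>0\qquad\text{for all }x\le1 .
\end{equation}

\paragraph{Step 3: Choosing the Refinement.} Fix any refinement with the prescribed sizes, and let $Q_k$ be the orthogonal projection onto its subspace $W_k$. Extend $H$ to an operator $\hat H$ on $\R^d$ that acts as $2I$ on $U_\cF$. For $t>0$, put $M_t=\hat H+t\sum_kP_kQ_kP_k^\top$, with $P_k$ as in Fact~\ref{fact:mss}. Let $\cG$ be the correspondingly permuted refinement. As $t\to\infty$,
\[
t^{-\sum_kr_k}\,\E\det(M_t-xI)\longrightarrow(2-x)^K\,\E\det\big((H-xI)|_{V_\cG}\big)
\]
uniformly on $[0,1]$. By Lemma~\ref{lem:average} and \eqref{eq:positive}, the limit is positive on this interval. So for large $t$, the polynomial $\E\det(M_t-xI)$ has no root in $[0,1]$. It has no negative root because $M_t\succ0$. Fact~\ref{fact:mss} now gives an outcome with $M_t\succ I$. All $P_kQ_kP_k^\top$ vanish on $V_\cG$, so for this outcome
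\[
h^\top Hh\ge\norm h^2\qquad\text{for all }h\in V_\cG .
\]

\paragraph{Step 4: Faithfulness.} If $\xi\perp BU_\cG$, then $h=B^\top\xi$ lies in $V_\cG$. Therefore
\[
\norm{B^\top\xi}^2\le h^\top Hh=\xi^\top B(B^\top B+\eta I)^{-1}B^\top\xi\le\norm\xi^2 ,
\]
and Lemma~\ref{lem:dual} shows that $\cG$ is $\gamma$-faithful. The statement about halvings is the case $m_k=2$, in which $\rho_k=1/\sqrt2$ and $j_k=0$. \qed

\subsection{Proof of Theorem~\ref{thm:budget}}
For the current partition $\cG$, let $R=B^\top(I-\Pi)B$ with $\Pi$ as in Lemma~\ref{lem:dual}. Its quadratic form is $h\mapsto\min_{u\in U_\cG}\norm{B(h-u)}^2$. For $N\succeq0$, $z\ge0$ and $v^\top Nv>0$, define
\[
\Psi_z(N)=N(I+zN)^{-1},\qquad \mathcal D_v(N)=N-\frac{Nvv^\top N}{v^\top Nv}.
\]
For $z>0$, the quadratic forms of these two matrices are
\[
h\mapsto\min_g\big\{(h-g)^\top N(h-g)+\norm g^2/z\big\}\qquad\text{and}\qquad h\mapsto\min_{c\in\R}\,(h-cv)^\top N(h-cv).
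\]
The minimizations can be done in either order, so $\Psi_z$ and $\mathcal D_v$ commute. This is trivial for $z=0$. Also $\Psi_z\circ\Psi_{z'}=\Psi_{z+z'}$. A cut along $J$ adds $v=\one_J$ to $U_\cG$, and so it replaces $R$ by $\mathcal D_v(R)$.

We claim that after $t$ rounds
\begin{equation}
\label{eq:invariant}
N\succeq0,\qquad\tr N\le T,\qquad R=\Psi_{t/T}(N).
\end{equation}
This holds for $t=0$. Assume it for some $t$, with $N\ne0$. Then $N$ has the same kernel as $R$, and the shift in line 3 does not change this kernel. The kernel contains $U_\cG$, so the search succeeds by Appendix~\ref{app:search}.

If $N$ has rank one, then $R$ is a positive multiple of $N$. Deflation makes both zero, and \eqref{eq:invariant} persists. Otherwise all eigenvalues of $N$ are less than $T$. The shifted matrix $N_+\succeq0$ satisfies $N=\Psi_{1/T}(N_+)$, so $R=\Psi_{(t+1)/T}(N_+)$. By commutation, this relation survives the deflation. Lemma~\ref{lem:shift}(i), applied to the nonzero eigenvalues of $N$ with $\phi=T$, gives
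\[
\tr\mathcal D_v(N_+)=\tr N_+-\frac{v^\top N_+^2v}{v^\top N_+v}\le\tr N_+-\frac{\tr(N_+^2)}{\tr N_+}\le T .
\]
This proves \eqref{eq:invariant}.

If the algorithm stops early, then $R=0$. Otherwise it makes $s=\lceil T\rceil-1$ cuts, and \eqref{eq:invariant} gives $\norm R\le T/(1+s)\le1$. Lemma~\ref{lem:dual} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:fast}}
\label{app:fast}
Clusters with $\err_k=0$ may be halved arbitrarily, and we ignore them. For the others, put $A_k=\Delta_k^\top\Delta_k/\err_k^2$, which has trace $1$, and let $A=\sum_kA_k$. For a half $J$ of $F_k$, put $u_J=\Delta_k^\top\one_J$ and $\Theta_J=u_Ju_J^\top/\norm{u_J}^2$, with $\Theta_J=0$ if $u_J=0$. By Lemma~\ref{lem:dual}, the halves $J_k$ give a faithful halving with $\gamma_k^2=c\cdot\err_k^2$ provided that
\begin{equation}
\label{eq:goal}
\xi^\top A\xi\le c\norm\xi^2\qquad\text{whenever }\Theta_{J_k}\xi=0\text{ for all }k .
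\end{equation}

\paragraph{Part (a).} Let $J$ be a uniform half of $F_k$ and write $u=u_J$. Lemma~\ref{lem:halves} applies to $\xi^\top u$ and to each coordinate of $u$. Cauchy--Schwarz, applied to each coordinate, gives
\[
\E\big[(\xi^\top u)^2\norm u^2\big]\le12\,\E(\xi^\top u)^2\cdot\E\norm u^2 .
\]
Cauchy--Schwarz also gives $(\E(\xi^\top u)^2)^2\le\E[\xi^\top\Theta_J\xi]\cdot\E[(\xi^\top u)^2\norm u^2]$. Since $\E uu^\top/\E\norm u^2=A_k$, we obtain $\E\Theta_J\succeq A_k/12$.

We work on the range of $A$, which contains every $u_J$ and has dimension at most $d$. It suffices to check \eqref{eq:goal} there. The matrix Chernoff bound \cite[Theorem 1.1]{Tropp} implies the following. If independent positive semidefinite matrices of dimension at most $d$ have norms at most $1/\lambda$ and expectations summing to $I$, then their sum is $\succeq I/2$ with probability at least $1-de^{-\lambda/8}$.

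Take $\lambda=\lceil8\ln(d/\beta)\rceil$ and $M=\lambda I+\sum_k\E\Theta_{J_k}$. Apply the bound to the matrices $M^{-1/2}\Theta_{J_k}M^{-1/2}$ together with $\lambda$ copies of $M^{-1}$. With probability at least $1-\beta$,
\[
\lambda I+\sum_k\Theta_{J_k}\succeq\tfrac12M\succeq\tfrac12\big(\lambda I+A/12\big).
\]
This gives \eqref{eq:goal} with $c=12\lambda$.

\paragraph{Part (b).} We use \cite[Theorem 1.1]{JSS}. Given rational positive semidefinite matrices $C_i$, it finds signs $s_i$ in deterministic polynomial time such that $\norm{\sum_is_iC_i}\le3.37\norm{\sum_i\tr(C_i)C_i}^{1/2}$. We combine it with the bit-by-bit rounding of \cite{LSV}.

For each $k$, give the halves in the list of Lemma~\ref{lem:halves} weights $\pi_J\propto\norm{u_J}^2$ with sum $1$. Then $\sum_J\pi_J\Theta_J=A_k$. Let $\lambda=216^2$. A rational $LDL^\top$ factorization followed by a rational diagonal scaling gives an invertible $\Omega$ with
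\[
\tfrac12I\preceq\Omega(\lambda I+A)\Omega^\top\preceq I .
\]
The matrices $Z_J=\Omega\Theta_J\Omega^\top$ have trace at most $1/\lambda$. The weighted sum $\Sigma=\sum_J\pi_JZ_J$ over all lists starts at $\Omega A\Omega^\top\preceq I$. We round the weights while keeping $\Sigma$ within $1/4$ of this matrix.

First round them to multiples of $2^{-b_0}$, keeping the sum $1$ in each list. For a suitable $b_0=O(\log d)$, this moves $\Sigma$ by at most $1/8$. Next let $b=b_0,\dots,1$, and suppose all weights are multiples of $2^{-b}$. Each list has an even number of odd multiples, which we group into pairs $(J,J')$. Apply the signing theorem to the block matrices $Z_J\oplus Z_{J'}$ of all pairs. Paired weights are at least $2^{-b}$ and $\norm\Sigma\le5/4$, so the norm under the square root is at most $(2/\lambda)(5/4)2^b$. For a pair with sign $s$, add $s2^{-b}$ to $\pi_J$ and subtract it from $\pi_{J'}$. The weights become nonnegative multiples of $2^{-(b-1)}$, and $\Sigma$ moves by at most
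\[
2\cdot2^{-b}\cdot3.37\sqrt{2.5\cdot2^b/\lambda}\le11\cdot2^{-b/2}/\sqrt\lambda .
\]
These amounts sum to less than $27/\sqrt\lambda=1/8$, so $\Sigma$ stays within $1/4$ of its initial value throughout.

At the end, each list has a single half $J_k$ of weight $1$, and $\norm{\Omega(\sum_k\Theta_{J_k}-A)\Omega^\top}\le1/4$. If $\xi=\Omega^\top\xi'$ is annihilated by all $\Theta_{J_k}$, then
\[
\xi^\top A\xi\le\tfrac14\norm{\xi'}^2\le\tfrac12\,\xi^\top(\lambda I+A)\xi .
\]
This gives \eqref{eq:goal} with $c=\lambda$. \qed

\section{Proofs from \S\ref{sec:lower}}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Put $t_k=\err_k^2/\gamma_k^2$ and $q=\lceil T\rceil-1$, so that $1\le q<T$. For each $k$, take $d_k-1$ copies of the number $(q/T)\,t_k/(d_k-1)$. These numbers lie in $[0,1]$ and sum to the integer $q$. By Horn's theorem \cite{Horn}, any such list is the diagonal of a real orthogonal projection of rank $q$. Factoring and rescaling this projection gives vectors $f_{k,i}\in\R^q$, for $1\le i<d_k$, with
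\[
\norm{f_{k,i}}^2=\frac{t_k}{d_k-1},\qquad\sum_{k,i}f_{k,i}f_{k,i}^\top=\frac Tq\,I_q .
\]
Let $n=q+K$. Regard $\R^q$ as a subspace of $\R^n$, and let $\mu_1,\dots,\mu_K$ be a basis of its orthogonal complement. Let $(b_{k,i})_i$ be an orthonormal basis of the vectors in $\R^{d_k}$ whose entries sum to zero. Define
\[
\Delta_k=\gamma_k\sum_ib_{k,i}f_{k,i}^\top,\qquad X_k=\one\mu_k^\top+\Delta_k .
\]
Then $\norm{\Delta_k}_F^2=\gamma_k^2t_k=\err_k^2$, as required.

Let $U$ be $\gamma$-faithful. Taking $w=\one_{F_k}$ in \eqref{eq:faithful} shows that $X^\top U$ contains every $\mu_k$. If $\dim U<K+q$, there is a unit vector $\xi\perp X^\top U$, and it must lie in $\R^q$. Put $w_{F_k}=\Delta_k\xi/\gamma_k^2$. Then
\[
\xi^\top X^\top w=\sum_k\gamma_k^2\norm{w_{F_k}^\perp}^2=\sum_k\frac{\norm{\Delta_k\xi}^2}{\gamma_k^2}=\frac Tq .
\]
So the left side of \eqref{eq:faithful} is at least $(T/q)^2$, while the right side is $T/q$. This contradicts $T/q>1$.
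\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $e_0,\dots,e_K$ be the standard basis of $\R^{K+1}$, let $\epsilon>0$, and let $h\ge1$ be an integer. Cluster $k$ has the $2h+2$ rows
\[
e_k,\qquad\sqrt\epsilon\,e_0,\qquad\text{and $2h$ copies of }-\frac{e_k+\sqrt\epsilon\,e_0}{2h}.
\]
Its mean is zero and $\err_k^2=(1+\epsilon)(1+\frac1{2h})$.

Consider any halving. If the first two rows of cluster $k$ lie in different halves, the two row sums are $\pm(e_k-\sqrt\epsilon\,e_0)/2$. Otherwise both sums are multiples of $e_k+\sqrt\epsilon\,e_0$. In either case they are multiples of $e_k-s_k\sqrt\epsilon\,e_0$ for some sign $s_k$. Therefore
\[
\xi=e_0+\sqrt\epsilon\sum_{k=1}^Ks_ke_k
\]
is orthogonal to $X^\top U_\cG$. It satisfies $\norm\xi^2=1+K\epsilon$, and the first two rows of each cluster give $\norm{\Delta_k\xi}^2\ge2\epsilon$.

Put $w_{F_k}=\Delta_k\xi/\err_k^2$ and $\Lambda=\sum_k\norm{\Delta_k\xi}^2/\err_k^2$. Then $\xi^\top X^\top w=\sum_k\err_k^2\norm{w_{F_k}^\perp}^2=\Lambda$. Faithfulness with $\gamma_k=c\cdot\err_k$ thus requires $\Lambda^2/\norm\xi^2\le c^2\Lambda$, and so
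\[
c^2\ge\frac{2K\epsilon}{(1+K\epsilon)(1+\epsilon)(1+\frac1{2h})} .
\]
With $\epsilon=K^{-1/2}$, the right side tends to $2$ as $K,h\to\infty$.
\end{proof}

\end{document}
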